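# Multi-type random congestion dynamics: which systems have cyclic limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large population whose members arrive one at a time, observe the congestion created by their predecessors, and choose a cheapest admissible set of resources. There are finitely many types. Each type has its own additive resource costs, assumed to be continuously differentiable and semialgebraic with positive derivatives. Such games generally have no potential, and their mean dynamics are discontinuous.

We determine exactly which systems of actions are free of cyclic limits. When all types have the same actions, the resource loads approach the set of equilibria almost surely, for every population, if and only if each component of the system (after redundant resources are removed) is a delta-matroid or has dimension at most three. Every other system carries an open set of affine games in which, with positive probability, the loads circulate forever near a closed curve away from all equilibria. We also obtain the classification when types may have arbitrary subsets of the actions. In particular, these games never cycle with four actions, although they can have several strict equilibria, and five actions suffice for cycles.

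Finally, we apply the classification to queuing systems and to acyclic networks with one origin and one destination.

## 1. Introduction

Congestion games with a large population were first studied through their equilibria. When all users perceive the same increasing costs, the equilibria minimize a convex potential [3], and the standard adjustment processes descend this potential [17].

A second line of work allows users to value the same congestion differently. The potential is then lost, and the structure of the system matters. Milchtaich [16] characterized the two-terminal networks on which equilibrium flows are always unique; see [15] for several origins and destinations. For the dynamics, Cianfanelli and Como [8, 9] proved global stability of the logit dynamics on parallel networks, some closely related networks, and their series compositions. On other networks bifurcations can occur [10].

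Recently, Vyas, Das, Kavitha and Roy [19] studied *turn-by-turn dynamics*, in which agents of random types choose pure actions sequentially and only once. Using a differential inclusion (DI), they proved convergence for two actions under a finiteness assumption, and identified cyclic candidates for the limit with more actions. Their motivating applications include queues and traffic routing. The cycles in their queuing game, however, involve agents with rock-paper-scissors preferences. Moreover, their test for cycles needs the population to be known, whereas an operator usually knows only the facility. This raises a question: *if every agent simply dislikes congestion, each type in its own way, on which facilities must the dynamics settle?*

We answer this question for finitely many types with additive costs satisfying assumptions G.1 and G.2 below.

- If the actions span an affine space of dimension at most three, the loads approach the equilibrium set almost surely (Theorem 1). For almost every choice of prices they converge to a single equilibrium. This covers all such games with at most four actions.

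- When all types have the same actions, delta-matroids are the only other components that are free of cycles. Every remaining system has affine games that cycle with positive probability, and the cycles survive small changes of all parameters (Theorems 2 and 3).

- When types may have arbitrary subsets of the actions, a system of dimension above three is free of cycles exactly when any two actions differ in at most two non-redundant resources (Theorem 3).

- An acyclic two-terminal network is free of cycles exactly when each of its blocks is a bundle of paths or has at most two more arcs than nodes (Theorem 4).

The results in [8, 9, 16] concern situations with a unique equilibrium or rest point. Convergence is a different property. Our positive result covers games with several strict equilibria, where no contraction of distances is possible. Our negative result has to produce an attracting oscillation, and not just a second equilibrium, on each of the remaining systems. Matroid conditions are known to govern existence and uniqueness in atomic congestion games [1, 12]. The converse statements there allow the players' strategy spaces to be rearranged among the resources, while here the system is fixed.

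Our proofs use several earlier ideas. Excluding oscillations by contraction of areas is due to Smith [18] and Li and Muldowney [14]. Angeli, Al-Radhawi and Sontag [2] combined this with polyhedral norms for reaction networks. These results concern smooth deterministic systems. We show that three-dimensional congestion dynamics always contract areas, and we carry the conclusion through the discontinuities and the noise. The construction of a Lyapunov function by minimizing over paths is in the spirit of [11]. Lemma 4 adapts the $\ell^1$ argument known for parallel networks [8, 9]. The cycles come from a root-locus argument and the Hopf theorem [13], combined with an analysis of 0/1 polytopes.

## 2. A multi-type congestion game

A *system* is a non-empty set $\mathcal A\subset\{0,1\}^E$ of actions, where $E$ is a finite set of resources. Action $a$ uses resource $e$ if $a_e=1$. Put
$$\mathcal D:=\operatorname{co}\mathcal A,\qquad L:=\operatorname{span}(\mathcal A-\mathcal A),\qquad \dim\mathcal A:=\dim L\le|\mathcal A|-1 .$$
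An aggregate measure $\omega$ on $\mathcal A$ induces the *load* $x=\sum_a\omega^a a\in\mathcal D$. A game on $\mathcal A$ has the following ingredients.

- A finite set $\Theta$ of types, with proportions $\alpha_\theta>0$ summing to one.
- A non-empty *menu* $\mathcal A_\theta\subset\mathcal A$ for each type.
- Costs $c_{\theta,e}:[0,1]\to\mathbb R$. With $c_\theta(x):=(c_{\theta,e}(x_e))_e$, the utility of type $\theta$ is $u_\theta(a,\omega)=-\langle c_\theta(x),a\rangle$.

Costs may have either sign, so they can include prices and rewards. We study two classes of games: those with *common menus*, where $\mathcal A_\theta=\mathcal A$ for all $\theta$, and those with *free menus*, where the $\mathcal A_\theta$ are arbitrary.

**Assumptions.** The following hold throughout.

**G.1** Each $c_{\theta,e}$ is continuously differentiable, with $c'_{\theta,e}>0$ on $[0,1]$.

**G.2** Each $c_{\theta,e}$ is semialgebraic (for example affine, polynomial or rational).

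We make no assumption on how the indifference surfaces meet. Define
$$\mathcal A^*_\theta(x):=\operatorname*{Arg\,min}_{a\in\mathcal A_\theta}\langle c_\theta(x),a\rangle,\qquad B(x):=\sum_\theta\alpha_\theta\operatorname{co}\mathcal A_\theta^*(x).$$

**Definition 1 [Equilibrium].** The equilibrium set is $\mathbb L^*:=\{x\in\mathcal D: x\in B(x)\}$.

Its points are the loads of the multi-type mean-field equilibria of [19]. It is non-empty by Kakutani's theorem.

### 2.1 Some examples

For *parallel queues*, $\mathcal A$ consists of the unit vectors. The avoid-the-crowd agents of [19] then have $c_{\theta,e}(s)=s$. For $k$ *nested service tiers*, tier $j\in\{0,\dots,k-1\}$ uses resources $1,\dots,j$. For *routing*, $\mathcal A$ consists of the incidence vectors of the routes in a network.

### 2.2 Components of a system

A resource $f$ is *redundant* if $a_f$ is constant on $\mathcal A$, or if $a_f\equiv a_e$ or $a_f\equiv1-a_e$ for another resource $e$. It can be deleted without changing any choice. In the last two cases one replaces $c_{\theta,e}(s)$ by $c_{\theta,e}(s)+c_{\theta,f}(s)$ or by $c_{\theta,e}(s)-c_{\theta,f}(1-s)$, respectively, which preserves G.1 and G.2.

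Deleting redundant resources one at a time gives the *reduced system*. Write it as a Cartesian product of systems on disjoint sets of resources, none of which can be split further. These factors are the *components* of $\mathcal A$.

We call a system a *delta-matroid* if the two ends of every edge of its convex hull differ in at most two coordinates. This is the polyhedral form of the usual definition [6, 7]. Examples include parallel queues and the bases of any matroid.

## 3. Turn-by-turn dynamics

Start from any $X(t_0)\in\mathcal D$ with $t_0\ge1$. At turn $t+1$ a type $\theta$ is drawn from $\alpha$, independently of the past $\mathcal F_t$. The arriving agent chooses $A(t+1)\in\mathcal A^*_\theta(X(t))$. Ties may be broken in any way, using the past and additional randomness. The load becomes
$$X(t+1)=X(t)+\frac1{t+1}\big(A(t+1)-X(t)\big).\tag{1}$$
The *limit set* is the set of subsequential limits of $X(t)$.

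**Definition 2 [Cycle-free systems and robust cycles].** Fix one of the two classes of games.

The system $\mathcal A$ is *cycle-free* if $d(X(t),\mathbb L^*)\to0$ almost surely, for every game in the class, every initial condition and every tie-breaking rule.

It *admits robust cycles* if there is a simple closed curve $\Gamma\subset\mathcal D$ such that, for every sufficiently small $\varrho>0$, some game in the class with affine costs has the following properties.

(a) No equilibrium lies within distance $2\varrho$ of $\Gamma$.

(b) For every initial condition and tie-breaking rule, with positive probability the limit set is within Hausdorff distance $\varrho$ of $\Gamma$.

(c) Properties (a) and (b) persist under small changes of all proportions, slopes and intercepts.

## 4. Differential inclusion based stochastic approximation

Since $\mathrm E[A(t+1)\mid\mathcal F_t]\in B(X(t))$, the DI associated with (1) is
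$$\dot x\in\mathcal G(x):=B(x)-x.\tag{2}$$
Call a continuous $V:\mathcal D\to\mathbb R$ a *strict Lyapunov function* if it is non-increasing along all solutions of (2), and $V(x(s))<V(x(0))$ whenever $x(0)\notin\mathbb L^*$ and $s>0$. The next lemma is a form of [4, Theorem 3.6 and Proposition 3.27]. The proofs for this section are in Appendix A.

**Lemma 1 [Stochastic approximation].** *If a strict Lyapunov function takes finitely many values on $\mathbb L^*$, then $d(X(t),\mathbb L^*)\to0$ almost surely.*

**Lemma 2 [Generic prices].** *Add a constant $p_{\theta,e}$ to each $c_{\theta,e}$. For Lebesgue-almost every $p$, the set $\mathbb L^*$ is countable. In that case $X(t)$ converges on the event $\{d(X(t),\mathbb L^*)\to0\}$.*

## 5. Asymptotic analysis

### 5.1 Systems of dimension at most three

Let $\dim\mathcal A\le3$. If the dimension is smaller than three, add unused resources and include their coordinate directions in $L$. Thus $L$ is a three-dimensional Euclidean space, with a cross product. Define
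$$\ell(x,u):=\min_{g\in\mathcal G(x)}|g\times u| .$$
This quantity vanishes along solutions of (2) and along paths of equilibria. The main step is the following inequality. The proofs for this subsection and the next are in Appendix B.

**Lemma 3 [Circulation inequality].** *Let $\dim\mathcal A\le3$, and let $\varphi$ be a smooth compactly supported one-form on $\mathcal D+L$. There is $K_\varphi<\infty$ such that every closed Lipschitz curve $\gamma$ in $\mathcal D$ satisfies*
$$\oint_\gamma\varphi\le K_\varphi\int\ell(\gamma(r),\dot\gamma(r))\,dr .$$

**Theorem 1 [Almost sure convergence].** *Let $\dim\mathcal A\le3$, with arbitrary menus. Then (2) has a strict Lyapunov function taking finitely many values on $\mathbb L^*$. Hence $d(X(t),\mathbb L^*)\to0$ almost surely. For almost every price vector, $X(t)$ converges almost surely to an equilibrium.*

**Remark.** The equilibrium need not be unique. Take the four tiers $000,100,110,111$ and three types with proportions $2/7,3/7,2/7$.

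- Type 1 has menu $\{000,110\}$ and prefers $110$ when $x_1<9/14$.
- Type 2 has menu $\{000,111\}$ and prefers $111$ when $x_2<1/2$.
- Type 3 has menu $\{100,111\}$ and prefers $111$ when $x_3<5/14$.

Both $(4,4,2)/7$ and $(5,3,3)/7$ are strict equilibria. They remain so when each type's other resources receive small positive slopes, as G.1 requires.

### 5.2 Delta-matroids

**Lemma 4 [Delta-matroid menus].** *If every menu is a delta-matroid, then there is a unique equilibrium $x^*$, and $X(t)\to x^*$ almost surely.*

### 5.3 Cyclic limits

We now show that Theorem 1 and Lemma 4 account for all cycle-free systems. Let $\mathcal V$ be the set of *switch vectors* $a'-a$. Here $(a,a')$ ranges over ordered pairs of adjacent vertices of $\mathcal D$ for common menus, and over all ordered pairs of distinct actions for free menus.

Write $x_e$ for the coordinate form on $L$, and $v\otimes\psi$ for the map $z\mapsto\psi(z)v$. Define a convex cone of linear maps of $L$ by
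$$\mathcal K:=\operatorname{cone}\{v\otimes x_e:\ v\in\mathcal V,\ v_e=1\}.$$
The generator $v\otimes x_e$ describes agents who decide on the switch $v$ mainly by looking at resource $e$.

Call $M\in\mathcal K$ *oscillatory* if it has a conjugate pair of algebraically simple non-real eigenvalues with negative real part, and all its other eigenvalues have strictly larger real part. The next two results are proved in Appendix C.

**Lemma 5 [Existence of an oscillatory map].** *Let $\mathcal A$ be reduced, with $\dim\mathcal A\ge4$, and suppose that some switch vector has at least three non-zero entries. For common menus, suppose also that $\mathcal A$ has only one component. Then $\mathcal K$ contains an oscillatory map.*

**Theorem 2 [Cyclic limits].** *If $\mathcal K$ contains an oscillatory map, then $\mathcal A$ admits robust cycles in the corresponding class of games.*

### 5.4 The classification

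**Theorem 3 [Classification].** *Consider games with finitely many types satisfying G.1 and G.2.*

*(i) Common menus. If every component of $\mathcal A$ is a delta-matroid or has dimension at most three, then $\mathcal A$ is cycle-free. Otherwise it admits robust cycles.*

*(ii) Free menus. If $\dim\mathcal A\le3$, or if any two actions of the reduced system differ in at most two resources, then $\mathcal A$ is cycle-free. Otherwise it admits robust cycles.*

The proof is in Appendix D.

**Remarks.**

(i) The theorem concerns loads. When the actions are affinely independent, loads determine the empirical action frequencies, so it applies to these as well.

(ii) The convergence proofs use only that $A(t+1)\in\mathcal D$ has conditional mean in $B(X(t))$. They therefore also cover the method of successive averages, in which all types respond at every step.

## 6. Analysis of queuing and routing games

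Consider an acyclic directed network in which every arc lies on a route from the origin to the destination. All routes are available to all types. A *block* is a maximal connected subgraph of the underlying undirected multigraph that has no cut node. A block is a *bundle* if it consists of internally disjoint paths between two nodes, with directions ignored.

**Theorem 4 [Networks].** *Such a network is cycle-free if and only if every block is a bundle or has at most two more arcs than nodes. Otherwise it admits robust cycles, even with positive arc costs.*

The proof is in Appendix D. Table 1 lists some consequences. In its first three rows $\mathcal D$ is a simplex, so every pair of actions is an edge and Theorem 3 applies directly.

| System | Dimension | Cycle-free |
|---|---|---|
| $k$ parallel queues | $k-1$ | always |
| $k$ queues, two of which share one further resource | $k-1$ | iff $k\le4$ |
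| $k$ nested service tiers | $k-1$ | iff $k\le4$ |
| Two stages in series, with $i,j\ge2$ parallel arcs | $i+j-2$ | always |
| The same, with a direct origin–destination arc | $i+j-1$ | iff $i=j=2$ |

*Table 1: Outcomes for common menus.*

The last two rows show that opening one bypass can create cyclic limits.

For five nested tiers an oscillatory map can be written down directly:
$$M=\begin{pmatrix}1&0&0&1\\1&3&3&1\\0&3&3&1\\0&3&0&1\end{pmatrix},\qquad \det(\lambda+M)=\lambda^4+8\lambda^3+10\lambda^2+6\lambda+9 .$$
The Routh test gives two roots in each open half-plane. Those in the right half-plane are non-real, because all coefficients are positive.

## 7. Conclusions

Differences in how agents value congestion can by themselves sustain cycles in turn-by-turn dynamics. Under G.1 and G.2, a system excludes this for all populations only through one of two mechanisms, acting on its components: contraction of distances on delta-matroids, and contraction of areas in dimension at most three.

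Two finer questions remain. For games with a continuum of equilibria we prove convergence to the equilibrium set, and not to a single point. Our cycles occur with positive probability and may require many types. We do not determine how few types suffice, or whether the probability can be made one.

## Appendix A. Stochastic approximation proofs

Extend $B$ to $\mathbb R^E$ by composing it with the nearest-point projection onto $\mathcal D$. Then $\mathcal G$ has closed graph, non-empty compact convex values and linear growth. Solutions starting in $\mathcal D$ stay in $\mathcal D$, and their restrictions to $[0,1]$ form a compact set.

A compact set $\mathbb I$ is *internally chain transitive* (ICT) if the following holds for all $\epsilon,T>0$. Any point of $\mathbb I$ can be joined to any point of $\mathbb I$ by finitely many solution segments in $\mathbb I$, each of duration greater than $T$, with jumps of size at most $\epsilon$. Through each point of an ICT set passes a solution that stays in it [4, Lemma 3.5].

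**Proof of Lemma 1.** The recursion (1) has steps $1/(t+1)$ and bounded martingale-difference noise. By [4, Propositions 1.3, 1.4 and Theorem 3.6], its limit set $\mathbb I$ is almost surely ICT for (2).

Suppose $V$ is not constant on $\mathbb I$. Choose $r\notin V(\mathbb L^*)$ strictly between its minimum and maximum there. Every solution with $V(x(0))\le r$ has $V(x(1))<r$. By compactness and monotonicity, there is $\eta>0$ such that all these solutions satisfy $V(x(s))\le r-\eta$ for $s\ge1$.

For $T=1$ and small $\epsilon$, no chain therefore leads from a minimizer of $V$ on $\mathbb I$ to a maximizer. This is a contradiction, so $V$ is constant on $\mathbb I$. Since every point of $\mathbb I$ starts a solution in $\mathbb I$, strictness gives $\mathbb I\subset\mathbb L^*$. ∎

**Proof of Lemma 2.** For each $\theta$ choose a face $F_\theta$ of $\operatorname{co}\mathcal A_\theta$. Let $F_\theta^\perp\subset\mathbb R^E$ be the orthogonal complement of its direction space. Define
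$$\Psi:\prod_\theta(\operatorname{relint}F_\theta\times F_\theta^\perp)\to\mathbb R^{\Theta\times E},\qquad (y_\theta,q_\theta)_\theta\mapsto\Big(q_\theta-c_\theta\big(\textstyle\sum_{\theta'}\alpha_{\theta'}y_{\theta'}\big)\Big)_\theta .$$
Every equilibrium for the prices $p$ comes from a point of $\Psi^{-1}(p)$, for one of the finitely many choices of faces. Each $\Psi$ is a $C^1$ map between manifolds of equal dimension. By Sard's theorem its fibres are discrete, hence countable, for almost every $p$.

The limit set of (1) is connected because the steps tend to zero. A connected subset of a countable set is a point. ∎

## Appendix B. Convergence proofs

### B.1 Dimension at most three

For a linear form $n$ on $L$, define the norm
$$\|n\|:=\max\{n(\xi):\xi\in L,\ |\xi|_\infty\le1\}.$$
A *comparison* is a pair $(v,w)$, where $v\ne0$ is a difference of two actions and $w=\langle Dv,\cdot\rangle$ for a positive diagonal matrix $D$. Since $v\in L$ has entries in $\{0,\pm1\}$,
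$$\|w\|=w(v)>0.\tag{3}$$
Moreover, every maximizer of $w$ in the definition of $\|w\|$ agrees with $v$ on the support of $v$. Applying this in both directions, for two comparisons we obtain
$$w'\text{ is a multiple of }w\text{ on }L\quad\Longrightarrow\quad v'=\pm v.\tag{4}$$

**Proof of Lemma 3.** Extend the costs to $C^1$ functions on $\mathbb R$ with positive derivatives. Put $D_\theta(x)=\operatorname{diag}(c'_{\theta,e}(x_e))$.

*Step 1: smoothed fields contract areas.* For $\eta>0$, let $\pi_\theta^a(x)$ be the probabilities on $\mathcal A_\theta$ proportional to $\exp(-\langle c_\theta(x),a\rangle/\eta)$. On $\mathcal D+L$ consider
$$f_\eta(x)=\sum_\theta\alpha_\theta\sum_a\pi_\theta^a(x)\,a-x,$$
and let $\Phi_s$ be its flow. Differentiation gives
$$Df_\eta(x)z=-z-\frac1\eta\sum_\theta\alpha_\theta\sum_{\{a,a'\}}\pi^a_\theta\pi^{a'}_\theta\,\langle D_\theta(a'-a),z\rangle\,(a'-a).$$
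Thus $J:=Df_\eta=-I-\sum_i\lambda_iv_i\otimes w_i$, with $\lambda_i\ge0$ and comparisons $(v_i,w_i)$.

Let $z_1,z_2$ solve the variational equation $\dot z=Jz$ along an orbit, and put $n=\det(z_1,z_2,\cdot)$. Since $\dim L=3$,
$$\dot n=(\operatorname{tr}J)n-n\circ J=-2n+\sum_i\lambda_i\big(n(v_i)w_i-w_i(v_i)n\big).$$
By (3), $\|n(v_i)w_i\|\le w_i(v_i)\|n\|$. Hence $\|n+h\dot n\|\le(1-2h)\|n\|$ for small $h>0$. By equivalence of norms,
$$|D\Phi_s z\times D\Phi_s z'|\le Ke^{-2s}|z\times z'|\qquad(z,z'\in L,\ s\ge0),\tag{5}$$
where $K$ does not depend on $\eta$.

Let $\gamma$ be any closed Lipschitz curve in $\mathcal D+L$. The cylinder $(s,r)\mapsto\Phi_s(\gamma(r))$, $0\le s\le T$, has partial derivatives $D\Phi_sf_\eta(\gamma)$ and $D\Phi_s\dot\gamma$. By (5), its area is at most $\frac K2\int|f_\eta(\gamma)\times\dot\gamma|$. Close its far end by the image under $\Phi_T$ of a cone over $\gamma$. The area of this cap tends to zero as $T\to\infty$. Stokes' theorem yields
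$$\oint_\gamma\varphi\le K_\varphi\int|f_\eta(\gamma)\times\dot\gamma|\,dr,\qquad K_\varphi:=\tfrac K2\sup|d\varphi|.\tag{6}$$

On a discontinuity, $f_\eta$ need not approach the desired element of $\mathcal G$. We correct this by displacing the curve by an amount of order $\eta$. For $x\in\mathcal D$ and $z\in L$, we have $f_\eta(x+\eta z)\to F_x(z)-x$ as $\eta\to0$, where
$$F_x(z):=\sum_\theta\alpha_\theta\frac{\sum_{a\in\mathcal A^*_\theta(x)}a\,e^{-\langle D_\theta(x)a,z\rangle}}{\sum_{a\in\mathcal A^*_\theta(x)}e^{-\langle D_\theta(x)a,z\rangle}} .$$

*Step 2: displacements produce every transversal velocity.* Let $u\in L\setminus\{0\}$ satisfy
$$\langle D_\theta(x)(a'-a),u\rangle=0\quad\text{for all }\theta\text{ and all }a,a'\in\mathcal A^*_\theta(x).\tag{7}$$
We claim that $\inf_z|(F_x(z)-y)\times u|=0$ for every $y\in B(x)$.

Let $P$ be the orthogonal projection of $L$ onto $u^\perp\cap L$. The map $F_x$ is bounded and continuous. For each $\epsilon>0$, Brouwer's theorem therefore gives $z_\epsilon\in u^\perp\cap L$ with
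$$\epsilon z_\epsilon=P(F_x(z_\epsilon)-y).$$
It suffices to show that $\epsilon z_\epsilon\to0$ as $\epsilon\to0$.

Otherwise, along a subsequence, $\epsilon z_\epsilon\to z\ne0$ and all the weights in $F_x(z_\epsilon)$ converge. Write $y^*=\lim F_x(z_\epsilon)$, so that $z=P(y^*-y)$. For each type the limiting weights are carried by the minimizers of $\langle D_\theta(x) a,z\rangle$ over $\mathcal A^*_\theta(x)$. Hence $y-y^*$ is a non-negative combination of vectors $v$ belonging to comparisons $(v,w)$ with
$$w(u)=0,\qquad w(z)\ge0.\tag{8}$$

Write $[\cdot,\cdot]=\det(u,\cdot,\cdot)$ and $n=[\cdot,z]\ne0$. Choose $\xi\in L$ with $|\xi|_\infty\le1$ and $n(\xi)=\|n\|$, as follows. If some comparison in (8) has $w(z)=0$, then $w$ is a multiple of $n$, and by (3) we may take $\xi=\pm v$. By (4), *every* comparison in (8) with $w(z)=0$ then has $[\xi,v]=0$. If there is no such comparison, take any maximizer.

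For a comparison in (8) with $w(z)>0$, apply $w$ to the identity $[\xi,z]v+[z,v]\xi+[v,\xi]z\equiv0$ modulo $u$. This gives
$$[\xi,v]\,w(z)=n(\xi)w(v)-n(v)w(\xi)=\|n\|\|w\|-n(v)w(\xi)\ge0 .$$
So $[\xi,v]\ge0$ in all cases, and $[\xi,y-y^*]\ge0$. But $[\xi,y-y^*]=-[\xi,z]=-\|n\|<0$. This contradiction proves the claim.

*Step 3: passage to the limit.* Let $\gamma$ lie in $\mathcal D$. Apply (6) to $\gamma+\eta z$, where $z(\cdot)$ is smooth and periodic with values in $L$. Letting $\eta\to0$, dominated convergence gives
$$\oint_\gamma\varphi\le K_\varphi\int\big|\big(F_{\gamma(r)}(z(r))-\gamma(r)\big)\times\dot\gamma(r)\big|\,dr.\tag{9}$$
The integrand is bounded and continuous in $z(r)$. Every measurable $z(\cdot)$ is an almost everywhere limit of smooth ones, so (9) holds for measurable $z(\cdot)$.

A Lipschitz function has derivative zero almost everywhere on its zero set. Applied to $r\mapsto\langle c_\theta(\gamma(r)),a'-a\rangle$, this shows that (7) holds with $(x,u)=(\gamma(r),\dot\gamma(r))$ for almost every $r$.

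Fix $\epsilon>0$ and a dense sequence in $L$. Let $z(r)$ be its first term for which the integrand in (9) is below $\ell(\gamma(r),\dot\gamma(r))+\epsilon$. Such a term exists almost everywhere, by Step 2 when $\dot\gamma(r)\neq0$ and trivially otherwise. This choice is measurable. Substitute it in (9) and let $\epsilon\to0$. ∎

**Proof of Theorem 1.** Let $\bar x\in\mathcal D\setminus\mathbb L^*$, so that $0\notin\mathcal G(\bar x)$. By separation and upper semicontinuity, some linear form $n$ is positive on $\mathcal G(x)$ for all $x\in\mathcal D$ in a neighbourhood of $\bar x$. Take a smooth $\chi\ge0$ compactly supported in this neighbourhood with $\chi(\bar x)>0$. Then $\chi=0$ on $\mathbb L^*$. Put $\varphi=\chi n$ and
$$V_\varphi(x):=\inf_\gamma\Big\{K_\varphi\int\ell(\gamma,\dot\gamma)-\int_\gamma\varphi\Big\},$$
where $\gamma$ ranges over Lipschitz paths in $\mathcal D$ from a fixed base point to $x$.

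The expression in braces is additive under concatenation, and its absolute value is at most a constant times the length of $\gamma$. Closing a path by a segment and using Lemma 3 shows that $V_\varphi$ is finite. Appending a segment shows that it is Lipschitz. Appending a solution of (2), along which $\ell=0$, gives
$$V_\varphi(x(s))\le V_\varphi(x(0))-\int_0^s\chi(x(r))\,n(\dot x(r))\,dr .$$
Thus $V_\varphi$ is non-increasing along solutions, and it decreases strictly when $\chi(x(0))>0$. Along a Lipschitz path in $\mathbb L^*$, traversed in either direction, both $\ell$ and $\varphi$ vanish. So $V_\varphi$ is constant on such a path.

Cover $\mathcal D\setminus\mathbb L^*$ by countably many sets $\{\chi_j>0\}$. Then
$$V=\sum_j2^{-j}\frac{V_{\varphi_j}}{1+\sup|V_{\varphi_j}|}$$
is a strict Lyapunov function that is constant on Lipschitz paths in $\mathbb L^*$.

By G.2 and the Tarski–Seidenberg theorem, $\mathbb L^*$ is semialgebraic. It has finitely many connected components, each connected by continuous semialgebraic paths [5, Chapter 2]. These paths have piecewise monotone coordinates, so they admit Lipschitz parametrizations. Hence $V(\mathbb L^*)$ is finite. Lemmas 1 and 2 complete the proof. ∎

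### B.2 Delta-matroids

**Proof of Lemma 4.** Fix an equilibrium $x^*$, a point $x\in\mathcal D$ and a type $\theta$. Let $\sigma_e=\operatorname{sgn}(x_e-x^*_e)$, with $\operatorname{sgn}0=0$. The vector $h=c_\theta(x)-c_\theta(x^*)$ has sign pattern $\sigma$.

An edge vector $v$ of $\operatorname{co}\mathcal A_\theta$ has at most two non-zero entries, so $\langle\sigma,v\rangle<0$ implies $\langle h,v\rangle<0$. Optimality of a vertex can be tested along edges. Consequently a vertex that minimizes (or maximizes) $h$ on a face also minimizes (or maximizes) $\sigma$ on that face.

Choose $0=\lambda_0<\dots<\lambda_m=1$ and actions $a^i\in\mathcal A_\theta$ that are cheapest for $c_\theta(x^*)+\lambda h$ throughout $[\lambda_{i-1},\lambda_i]$. Let $F_i$ be the cheapest face at $\lambda_i$. Then $a^i$ minimizes $h$ on $F_{i-1}$ and maximizes $h$ on $F_i$. For $a^*\in\mathcal A^*_\theta(x^*)\subset F_0$ and $a\in\mathcal A^*_\theta(x)\subset F_m$, it follows that
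$$\langle\sigma,a^*\rangle\ge\langle\sigma,a^1\rangle\ge\dots\ge\langle\sigma,a^m\rangle\ge\langle\sigma,a\rangle .$$
Averaging over actions and types gives $\langle\sigma,y-x^*\rangle\le0$ for all $y\in B(x)$.

Hence $V(x)=|x-x^*|_1$ satisfies $\dot V=\langle\sigma,\dot x\rangle\le-V$ almost everywhere along every solution of (2). This proves uniqueness, and Lemma 1 applies. ∎

## Appendix C. Existence of cyclic limits

We begin with a spectral criterion. Fix two resources, labelled 2 and 3, and put
$$\phi:=x_2-x_3,\qquad\mathcal C:=\operatorname{co}\{u\in\mathcal V:u_2=u_3=1\}.$$

**Lemma 6.** *Let $\bar v\in\mathcal C$, $\delta\in\operatorname{span}(\mathcal C-\mathcal C)$, $N\in\mathcal K$ and $y=N\delta$. If*
$$\phi(y)=0\qquad\text{and}\qquad m:=\phi\big(N(y-y_2\bar v)\big)\ne0,$$
*then $\mathcal K$ contains an oscillatory map.*

**Proof.** By continuity we may take $\bar v\in\operatorname{relint}\mathcal C$. Let $\psi=(x_2+x_3)/2$ and $d=\dim L$. For any real $\rho$, the map
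$$M=N+\Lambda\,\bar v\otimes\psi+\rho\,\delta\otimes\phi=N+\big(\tfrac\Lambda2\bar v+\rho\delta\big)\otimes x_2+\big(\tfrac\Lambda2\bar v-\rho\delta\big)\otimes x_3$$
belongs to $\mathcal K$ for all large $\Lambda$.

In the decomposition $L=\mathbb R\bar v\oplus\ker\psi$, the parameter $\Lambda$ enters only the first diagonal entry. Let $\Lambda\to\infty$ and divide the characteristic polynomial by $\Lambda$. We find that $d-1$ eigenvalues converge to those of
$$M'=N'+\rho\,\delta\otimes\phi\quad\text{on }\ker\psi,\qquad N':=(I-\bar v\otimes\psi)N.$$
By the trace, the remaining eigenvalue is $\Lambda+O(1)$.

Since $\phi(\bar v)=0$ and $\psi(y)=y_2$, we have $\phi(\delta)=\phi(N'\delta)=0$ and $\phi(N'^2\delta)=m$. Put $P_0(\lambda)=\det(\lambda-N')$. Then
$$\det(\lambda-M')=P_0(\lambda)-\rho P_1(\lambda),\qquad \frac{P_1(\lambda)}{P_0(\lambda)}=\phi\big((\lambda-N')^{-1}\delta\big)=\frac m{\lambda^3}+O(\lambda^{-4}).$$
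So $P_1$ is a polynomial of degree $d-4$ with leading coefficient $m$.

Set $\rho=R^3/m$ and let $R\to+\infty$. Then $d-4$ roots converge to those of $P_1$. After substituting $\lambda=R\mu$ and dividing by $R^{d-1}$, the polynomial converges to $\mu^{d-4}(\mu^3-1)$. The other three roots are therefore $R(1+o(1))$ and $R(e^{\pm2\pi i/3}+o(1))$. Taking first $R$ and then $\Lambda$ large makes $M$ oscillatory. ∎

**Proof of Lemma 5.** Suppose that $\mathcal K$ contains no oscillatory map.

Replacing $a_e$ by $1-a_e$ in every action conjugates $\mathcal K$ and preserves the hypotheses. We may thus assume that the given switch goes from the action $0$ to an action $v$ with $v_1=v_2=v_3=1$. Then $\mathcal A\subset L$. Write $\hat z=(z_1,z_2,z_3)$.

We define *apices* as follows.

- For free menus, an apex is any action other than $0$ and $v$.
- For common menus, an apex is the third vertex of a triangular face of $\mathcal D$ containing the edge $[0,v]$.

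In both cases $a$ and $v-a$ are switch vectors for every apex $a$.

For common menus we need two facts about faces. First, a two-dimensional face projects injectively onto two coordinates, so it is a triangle or a parallelogram. A parallelogram with edge $[0,v]$ has further 0/1 vertices $z$ and $z+v$, so $\hat z=0$. Second, modulo $v$, the actions generate a pointed cone whose extreme rays correspond to the two-dimensional faces containing $[0,v]$; see [20, Chapter 2]. For either class of games we obtain
$$\{\hat a:a\in\mathcal A\}\subset\mathbb R\cdot111+\operatorname{cone}\{\hat a:a\text{ is an apex}\}.\tag{10}$$

Say that an apex $a$ has *colour* $i\in\{1,2,3\}$ if $\hat a$ or $111-\hat a$ is the $i$-th unit vector. The remaining apices, with $\hat a\in\{000,111\}$, are *colourless*. Since $\mathcal A$ is reduced, no two of $x_1,x_2,x_3$ agree on $\mathcal A$. By (10), at least two colours occur, say 1 and 3. So there are vectors $p,q$ with
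$$p,\ v-p,\ q,\ v-q\in\mathcal V,\qquad\hat p=100,\qquad\hat q=001 .$$
Let $U=\operatorname{span}(v,p,q)$. The map $z\mapsto\hat z$ is an isomorphism from $U$ to $\mathbb R^3$. The projection of $L$ onto $\{\hat z=0\}$ along $U$ is
$$\kappa(z)=z-z_2v-(z_1-z_2)p-(z_3-z_2)q .$$

*Step 1: every $u\in\mathcal V$ with $u_2=u_3=1$ lies on the line through $v$ and $v-p$.*

Otherwise $\dim\mathcal C\ge2$, and there is a non-zero $\delta\in\operatorname{span}(\mathcal C-\mathcal C)$ with $\delta_1=0$. Choose $e$ with $\delta_e\ne0$, and then $u\in\mathcal V\cap\mathcal C$ with $u_e\ne0$. Let
$$N=(u_eu)\otimes x_e+(v-q)\otimes x_1\in\mathcal K .$$
Then $y=N\delta=u_e\delta_eu$ satisfies $\phi(y)=0$, and $\phi\circ N=x_1$. Hence $m=u_e\delta_e(u_1-\bar v_1)$. This is non-zero for $\bar v=v$ or for $\bar v=v-p$, contradicting Lemma 6.

By symmetry, every $u\in\mathcal V$ with $u_1=u_2=1$ lies on the line through $v$ and $v-q$. In particular,
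$$v,\ v-p,\ v-q\ \text{ are the only switch vectors with }\hat u=111,\ 011,\ 110,\text{ respectively.}\tag{11}$$
So no apex is colourless, and all apices of colours 1 and 3 lie in $U$.

*Step 2: a forbidden configuration.*

Let $\mathcal C_1=\operatorname{cone}\{u\in\mathcal V:u_1=1\}$. We show that there are no $g,g'\in\mathcal C_1$, $u\in\mathcal V$ and $e\in E$ with
$$\phi(g)=0,\quad\kappa(g)_e\ne0,\quad u_e=1,\quad\phi(u)\ne0,\quad\phi(g')=-p_e\phi(u).\tag{12}$$
Given such data, take $\delta=p$, $\bar v=v$ and, for $s\ge0$,
$$N=(g'+sg)\otimes x_1+u\otimes x_e\in\mathcal K .$$
Then $y=g'+sg+p_eu$ satisfies $\phi(y)=0$, so $y-y_2v=(y_1-y_2)p+\kappa(y)$. Also $\phi\circ N=\phi(u)(x_e-p_ex_1)$, which vanishes at $p$. Therefore $m=\phi(u)\kappa(y)_e$. This is a non-constant affine function of $s$, contradicting Lemma 6.

*Step 3: every apex of colour 2 lies in $U$.*

Such an apex gives $r,v-r\in\mathcal V$ with $\hat r=010$. Suppose that $\kappa(r)=p+q+r-v$ has a non-zero entry $e$. Then one of the six vectors
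$$p,\ v-p,\ q,\ v-q,\ r,\ v-r$$
has a non-zero entry $e$. The situation is now symmetric in the three colours, so we may assume that this vector is $q$ or $v-q$. Multiplying it by a sign gives $u\in\mathcal V$ with $u_e=1$ and $\phi(u)\ne0$.

The vectors $v-q$ and $v-r$ lie in $\mathcal C_1$, and $\phi$ takes the values $1$ and $-1$ on them. Their sum $g$ has $\phi(g)=0$ and $\kappa(g)=-\kappa(r)$. A non-negative multiple of one of them serves as $g'$. This is the forbidden configuration (12).

For free menus we have now shown that $\mathcal A\subset U$, contradicting $\dim\mathcal A\ge4$. The rest of the proof concerns common menus.

*Step 4: the projection onto the first three coordinates.*

Three distinct extreme rays of a pointed cone are linearly independent, whereas $U/\mathbb Rv$ has dimension two. By Step 3, colour 2 therefore does not occur. By (11), two distinct apices of the same colour would sum to $v$, which is impossible because $[0,v]$ is an edge. So there are exactly two apices.

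Exchanging the ends of the edge if necessary, assume that the apex of colour 1 projects to $100$; it is then $p$. The other apex is $v-q$ or $q$. By (10), the set $Q=\{\hat a:a\in\mathcal A\}$ is one of
$$\{000,111,100,110\},\qquad\{000,111,100,001\},\qquad\{000,111,100,001,101\}.$$
The first two span tetrahedra. The third spans a pyramid with top $111$ over a square.

Let $h$ be a linear form that is injective on $\mathcal A$. For $y\in Q$, let $z^y$ be the action maximizing $h$ among those projecting to $y$. If $[y,y']$ is an edge of $\operatorname{co}Q$, then
$$z^{y'}-z^y\in\mathcal V.\tag{13}$$
Indeed, the preimage of this edge is a face of $\mathcal D$ whose vertices project to $y$ or $y'$. Add to $h$ a multiple of a coordinate that distinguishes $y$ from $y'$, so as to equalize its values at $z^y$ and $z^{y'}$. These two are then the only maximizing vertices of that face, so they are adjacent.

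Apply (13) and (11) to the edges $[000,111]$, $[100,111]$, and either $[000,110]$ or $[001,111]$. This gives
$$z^y-z^{000}\in U\tag{14}$$
for every $y\in Q$ other than $101$.

Suppose $101\in Q$. Then $p$ and $q$ are both actions. Write $z^{101}=z^{000}+p+q+k$, with $\hat k=0$. By (13), both $p+k$ and $q+k$ belong to $\mathcal V$. Assume that $k_e\ne0$ for some $e$. By the symmetry between colours 1 and 3, we may assume $p_e\le q_e$. Take $g=p+k$, which lies in $\mathcal C_1$ and has $\phi(g)=0$ and $\kappa(g)=k$.

- If $q_e=1$, take $u=q$ and $g'=p_e(v-q)$.
- If $q_e=0$, then $p_e=0$ and $k_e=\pm1$. Take $u=k_e(q+k)$ and $g'=0$.

In both cases (12) holds, which is impossible. So $k=0$, and (14) holds for all $y\in Q$.

*Step 5: the system splits.*

Let $\mathcal A'=\{z\in U:\hat z\in Q\}$ and $\mathcal A''=\{a\in\mathcal A:\hat a=0\}$. Every action equals some $z^y$ for a suitable $h$. Hence (14) gives $\mathcal A=\mathcal A'+\mathcal A''$.

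Both summands contain $0$, so both consist of 0/1 vectors. All their sums are 0/1 vectors as well, so they use disjoint sets of resources. Thus $\mathcal A$ is their Cartesian product. As $\mathcal A$ has only one component, $\mathcal A''=\{0\}$ and $\dim\mathcal A=3$. This contradiction completes the proof. ∎

**Proof of Theorem 2.**

*Step 1: a stable periodic orbit.* Let $\sum_i\beta_iv_i\otimes x_{e_i}$ be oscillatory, where $\beta_i>0$, $v_i=a'_i-a_i$ is a switch vector, and $(v_i)_{e_i}=1$. Being oscillatory is an open spectral condition. We can therefore replace $x_{e_i}$ by $w_i=x_{e_i}+\eta\langle v_i,\cdot\rangle$ for a small $\eta>0$. Note that $w_i=\langle D_iv_i,\cdot\rangle$ for a positive diagonal matrix $D_i$.

Put $M=\sum_i\beta_iv_i\otimes w_i$. Rescale the $\beta_i$ so that the distinguished eigenvalues have real part $-1$, and choose $\zeta\ne0$ with $M\zeta=-(1+\mathrm i\nu)\zeta$ and $\nu>0$. Let $s_i(r)=r-\mu_ir^3$, where $\mu_i=|w_i(\zeta)|^{-2}$ if $w_i(\zeta)\ne0$ and $\mu_i=0$ otherwise. Consider
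$$\dot z=-z-\tau\sum_i\beta_i\,s_i(w_i(z))\,v_i\qquad\text{on }L.\tag{15}$$

The linearization at $0$ has the simple pair $\tau-1\pm\mathrm i\tau\nu$, which crosses the imaginary axis at $\tau=1$. The other eigenvalues then have negative real parts. There are no quadratic terms, and the third derivative $C$ at $\tau=1$ satisfies
$$C(\zeta,\zeta,\bar\zeta)=6M\zeta=-6(1+\mathrm i\nu)\zeta .$$
Let $\zeta^*$ be the corresponding left eigenvector, with $\zeta^*(\zeta)=1$. The first Lyapunov coefficient is
$$\frac1{2\nu}\operatorname{Re}\zeta^*\big(C(\zeta,\zeta,\bar\zeta)\big)=-\frac3\nu<0 .$$
By the Hopf theorem [13, Chapters 3 and 5], (15) has an asymptotically stable periodic orbit $\Gamma_0$ for $\tau$ slightly above $1$, and this orbit shrinks to $0$ as $\tau\downarrow1$.

Choose $r_0>0$ such that all $s_i$ are strictly increasing on $[-r_0,r_0]$. Fix $\tau$ so that $|w_i|<r_0$ on $\Gamma_0$ for all $i$, and absorb $\tau$ into the $\beta_i$. Redefine $s_i$ to equal $\pm\bar s_i$ for $\pm r\ge r_0$, where $\bar s_i=s_i(r_0)$.

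Let $x^\circ$ be the average of all actions, and put
$$b(x)=x^\circ-\epsilon\sum_i\beta_i\,s_i\big(w_i(x-x^\circ)/\epsilon\big)\,v_i .$$
The Lipschitz equation $\dot x=b(x)-x$ on $\mathcal D+L$ has the asymptotically stable periodic orbit $\Gamma=x^\circ+\epsilon\Gamma_0$. Fix $\epsilon>0$ so small that $\Gamma\subset\operatorname{relint}\mathcal D$ and $\epsilon\sum_i\beta_i\bar s_i<1/|\mathcal A|$.

*Step 2: a finite population.* For an integer $n$ and $1\le j\le n$, define $r_{ij}$ by $s_i(r_{ij})=\bar s_i(2j-1-n)/n$. Introduce a type $(i,j)$ with proportion $2\epsilon\beta_i\bar s_i/n$ and costs
$$c_{(i,j)}(x)=D_i(x-x^\circ)-\epsilon r_{ij}\frac{v_i}{|v_i|^2}+h_i .$$
For free menus, take $h_i=0$ and the menu $\{a_i,a_i'\}$. For common menus, $[a_i,a'_i]$ is an edge, so some vector is minimized over $\mathcal A$ exactly at $a_i$ and $a_i'$. Take $h_i$ to be a large multiple of it.

In both cases, type $(i,j)$ only ever chooses $a_i$ or $a'_i$. It chooses $a_i'$ when $w_i(x-x^\circ)<\epsilon r_{ij}$, and $a_i$ under the reverse inequality. Uniformly in $x$ and in the treatment of ties, the $n$ types with index $i$ thus contribute
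$$\epsilon\beta_i\bar s_i(a_i+a_i')-\epsilon\beta_i\,s_i\big(w_i(x-x^\circ)/\epsilon\big)\,v_i+O(1/n)$$
to $B(x)$.

For each action $a$, add a type that always strictly prefers $a$. It has unit slopes, large rewards on the resources of $a$, and large prices elsewhere. Give it the proportion
$$\frac1{|\mathcal A|}-\epsilon\sum_{i:\,a\in\{a_i,a_i'\}}\beta_i\bar s_i>0 .$$
The proportions sum to one, and
$$|y-b(x)|\le K_1/n\qquad(x\in\mathcal D,\ y\in B(x)),\tag{16}$$
with $K_1$ independent of $n$.

For fixed $n$ and $i$, the thresholds $r_{ij}$ are distinct. A sufficiently small change of slopes and intercepts therefore changes, at any $x$, the optimal actions of at most one type for each $i$. Hence (16), with a larger $K_1$ still independent of $n$, persists under small changes of all parameters. The rest of the proof uses only (16) and the presence of the added types, so it also establishes property (c).

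*Step 3: the random dynamics follow the orbit.* Let $\varrho$ be so small that $|b(x)-x|$ is bounded away from zero on the closed $2\varrho$-neighbourhood of $\Gamma$. For large $n$, (16) gives property (a).

By asymptotic stability and continuous dependence, there are $\varrho'\in(0,\varrho/2)$ and $T>0$ such that every orbit of $\dot x=b(x)-x$ starting within $\varrho'$ of $\Gamma$ has three properties:

- it stays within $\varrho/2$ of $\Gamma$;
- during $[0,T]$ it passes within $\varrho/2$ of every point of $\Gamma$;
- from time $T$ on, it is within $\varrho'/2$ of $\Gamma$.

Let $\xi_{j}=A(j)-\mathrm E[A(j)\mid\mathcal F_{j-1}]$. By Doob's inequality, the event
$$\Omega_t=\Big\{\sup_{t'>t}\Big|\sum_{t<j\le t'}\xi_j/j\Big|\le1/n\Big\}$$
has conditional probability at least $1-|E|n^2/t$ given $\mathcal F_t$.

Measure time by sums of the steps $1/j$, and take $t\ge n$. On $\Omega_t$, (16) and the discrete Gronwall inequality give a constant $K_2$, independent of $n$ and $t$, with the following property. On every window of length at most $T+1$ after turn $t$, the iterates stay within $K_2/n$ of the orbit with the same starting point.

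Fix $n$ with $K_2/n<\varrho'/2$. Suppose that $d(X(t),\Gamma)<\varrho'$ and that $\Omega_t$ occurs. Divide the subsequent turns into windows with lengths in $[T,T+1]$. By induction, each window starts within $\varrho'$ of $\Gamma$. The three properties above then show that the limit set is within Hausdorff distance $\varrho$ of $\Gamma$.

Finally, the added types give every finite sequence of actions positive probability. So $\mathrm P(d(X(t),\Gamma)<\varrho')>0$ for all large $t$, whatever the initial condition. This proves property (b). ∎

## Appendix D. The classification and its application to networks

**Proof of Theorem 3.** For the convergence statements we may pass to the reduced system, by Section 2.2.

With common menus, an action is optimal exactly when its restriction to each component is optimal. So each component follows dynamics of the form (1), and $\mathbb L^*$ is the product of their equilibrium sets. Apply Theorem 1 or Lemma 4 to each component. With free menus, either Theorem 1 applies, or every menu is a delta-matroid and Lemma 4 applies.

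If the condition in (i) fails, Lemma 5 applies to one of the components. If the condition in (ii) fails, it applies to the reduced system.

An oscillatory map for a component extends by zero to the product. This only adds zero eigenvalues, and edge vectors of a factor are edge vectors of the product. Restoring redundant resources is a linear isomorphism of $L$ that preserves switch vectors and the existing coordinates. So the cone $\mathcal K$ of the original system contains an oscillatory map, and Theorem 2 applies. ∎

**Proof of Theorem 4.** The polytope $\mathcal D$ consists of the non-negative unit flows. Some such flow is positive on every arc, so $L$ is the cycle space of the underlying graph. Edge vectors of $\mathcal D$ are signed simple cycles.

Every route passes through all blocks in the same order, so $\mathcal A$ is the product of the route systems of the blocks. Bridges are redundant. Every other block gives exactly one component, because its cycle space does not split along a partition of its arcs. The dimension of that component is (arcs) $-$ (nodes) $+\,1$. By Theorem 3, it remains to show that a block of dimension at least four gives a delta-matroid exactly when it is a bundle.

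Reduction retains one arc from each *series class*, that is, from each maximal set of arcs whose coordinates agree up to sign on $L$. In a bundle these classes are the paths, and a simple cycle meets two of them. So the component is a delta-matroid.

Conversely, suppose the component is a delta-matroid. Contract all but one arc of each class. The resulting block has its cycle space spanned by cycles of length two, so it consists of parallel arcs between two nodes. The simple cycles of the original block are therefore exactly the unions of two classes. Any three classes then form a two-connected graph with a two-dimensional cycle space, which consists of three internally disjoint paths with common ends. These paths are the three classes. Hence the block is a bundle.

For positivity, number the nodes in topological order and add $K(j-i)$ to every type's cost on each arc from $i$ to $j$. This adds the same constant to all routes, and it makes all arc costs positive when $K$ is large. ∎
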